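# Safe Circumnavigation of a Hostile Target That Chooses the Measurement Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that circles a hostile target by ranging on it depends on signals that the target can jam. We consider a constant-speed unicycle, a stationary target, exact measurements, and a static feedback law whose last command is held until the next measurement arrives. The target chooses the arrival times, with no limit on the frequency or length of the outages. By timing alone, it can drive the barrier Lyapunov controller of Bhati, Vaishnavi and Jain into collision from every state near, but not on, the desired orbit. More generally, no continuous law that is asymptotically stabilizing under continuous measurement is stable uniformly over all schedules. The problem is nevertheless solvable, because the hold itself can supply the damping. A bounded function of the range alone is stable uniformly over all schedules, and converges from every initial state when sampled periodically more than twice per lap. A barrier version, which also uses the magnitude of the range rate, is safe under all schedules whenever the initial line of motion clears the safety circle on the clockwise side. Up to one point, no continuous law combines safety, uniform boundedness and the possibility of convergence on a larger set. We also give a sharp condition on the sampling gaps that guarantees convergence, and a discontinuous modification whose convergence does not slow down under fast sampling.

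## I. Introduction

Range sensors let a vehicle orbit a target without satellite positioning. A hostile target, however, can suppress the returns on which such sensors rely. A digital controller that receives nothing commonly keeps its last command, so the target decides when the robot's turn rate changes. This paper asks whether a safe distance can be kept when that power is unrestricted.

Cao [1] obtained circumnavigation from range and range rate by steering relative to an auxiliary circle. Bhati, Vaishnavi and Jain [2] added a safety guarantee through a logarithmic barrier Lyapunov function (BLF) [3], and listed the need for the range rate as a limitation. Range-only designs recover a substitute for it with an observer or a filter [1], [4]. The closest safety results are those of Singh and Jain [5], whose filter-based law converges from almost every state in a prescribed annulus, and of Singh et al. [6], who combine a differentiator with control barrier functions. These guarantees assume uninterrupted measurements.

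Control under denial of service usually bounds the frequency and duration of the attack [7]. Attacks on loops that hold their last input are studied, for example, in [8]. For linear systems, it is known that delayed positive position feedback can damp an oscillator [9], and that sampled memoryless output feedback with time-varying gains can nullify the state [10]. Near the orbit, our damping mechanism is a sampled form of the effect in [9]. We show that for the unicycle it obeys an exact global identity, valid for holds of any length. We know of no earlier treatment of safe circumnavigation under unrestricted schedules.

*Main Features and Contributions:* All results concern static laws with held commands and exact measurements.

1. We construct two laws with a Lyapunov function that never exceeds its value at the latest sample, whatever the schedule. One uses only the range. The other is safe on a half-plane of relative states (Theorem 1).
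2. With suitable tuning, three samples per lap give superexponential convergence (Theorem 2). For irregular gaps $T_j$, convergence follows if $\sum T_j^2T_{j+1}^2$, taken over pairs of short gaps, diverges. This condition is sharp in the sense of Theorem 3.
3. We construct the attack on the law of [2] (Theorem 4). We then derive restrictions on all continuous laws, including those that know the bearing, which show that the half-plane is maximal (Theorem 5).
4. On any prescribed sublevel set, a discontinuous modification stays stable under all schedules and converges at one exponential rate for all sufficiently fast ones. No locally Lipschitz law does both (Theorem 6).

*Preliminaries:* We write $A\asymp B$ if $cB\le A\le CB$ for positive constants $c,C$. These may depend on the design parameters and on a fixed compact set of states. We use three standard facts.

- (F1) If a continuous function is nonincreasing along a precompact orbit of a continuous map, it is constant on the orbit's limit set, which is invariant (LaSalle).
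- (F2) For a locally Lipschitz law, sample-and-hold trajectories converge to the continuous-time solution on compact time intervals as the largest gap tends to zero (Gronwall).
- (F3) The tangent of a regular simple closed plane curve turns through $\pm2\pi$ (Hopf).

## II. System Description and Problem Formulation

### A. System Description

Scale time so that the speed is $V=1$. With range $r$, bearing $\theta$ and turn rate $\Omega$, the engagement model of [1], [2] is $\dot r=-\cos\theta$, $\dot\theta=\Omega+\sin\theta/r$. Put
$$z=(a,p)=(r\cos\theta,\ r\sin\theta),\qquad s=r^2/2 .$$
Similar body-frame coordinates are used in [5]. Here $p$ is the signed distance from the target to the robot's line of motion, and
$$\dot a=-1-\Omega p,\qquad \dot p=\Omega a,\qquad \dot s=-a. \tag{1}$$
Let $0<r_s<r_d$ be the radii of the safety circle and the desired circle. Clockwise motion on the desired circle is the state $e=(0,r_d)$, and one lap takes time $2\pi r_d$. The reflection $R(a,p)=(-a,p)$ reverses the range rate.

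A *law* is a function $u$ on an open set $\mathcal D\ni e$ with $u(e)=-1/r_d$. Under continuous measurement it gives the vector field $X=(-1-up,\ ua)$.

A *schedule* is a sequence $0=t_0<t_1<\cdots$ that is finite or tends to infinity. Its gaps are $T_j=t_{j+1}-t_j$, and a subscript $j$ on a function of the state denotes its value at $t_j$. The applied control is
$$\Omega(t)=u(z_j),\qquad t_j\le t<t_{j+1}. \tag{2}$$
The last command of a finite schedule is held forever. We consider only schedules whose samples $z_j$ lie in $\mathcal D$.

### B. Problem Formulation

Call $u$ *jam-stable* if, for every $\varepsilon>0$, there is a neighborhood of $e$ from which $|z(t)-e|<\varepsilon$ for all times and all schedules.

Let $\mathcal S(z_0)$ be the closure of the set of states visited from $z_0$ under all schedules. Call $z_0$ *protected* if $\mathcal S(z_0)$ is a compact subset of $\mathcal D\cap\{r\ge r_s\}$ and contains $e$. The last requirement holds as soon as one schedule gives convergence.

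**Problem 1.** Find a jam-stable law with the largest set of protected states, and find conditions on the schedule that force $z(t)\to e$.

## III. Solution Approach and Control Design

### A. Solution Approach

The design rests on the geometry of a single hold, which follows by integrating (1).

**Lemma 1.** *Under a constant command $\Omega\neq0$, the state runs periodically around the "held circle" $p+\Omega s=\mathrm{const}$. This circle has center $(0,\rho)$, where $\rho=-1/\Omega$, and is invariant under $R$. If $\rho>0$, then for some radius $b\geq 0$ and phase $\chi$,*
$$a=b\sin(t/\rho+\chi),\quad p=\rho+b\cos(t/\rho+\chi),\quad s=\mathrm{const}+\rho b\cos(t/\rho+\chi), \tag{3}$$
*and the range fills $[\,|\rho-b|,\ \rho+b\,]$.*

The jammer can therefore place the next sample anywhere on the held circle. In the $(s,p)$-plane, this circle lies on a straight line of slope $-\Omega$. Tangent lines of a concave function lie above its graph. We will accordingly choose barriers that are concave graphs in this plane, and command their tangents.

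### B. Control Design

**Assumption 1.** The function $f\in C^2([0,\infty))$ satisfies $-2/r_d\le f<0$ and $f'>0$. The function $r\mapsto-rf(r^2/2)$ has positive derivative, equals $1$ at $r_d$, and tends to infinity.

An example is
$$f(r^2/2)=-\frac{1}{r_d}\,\frac{r^2+2r_d^2}{2r^2+r_d^2}. \tag{4}$$
Indeed, the derivative of $x(x^2+2)/(2x^2+1)$ has numerator $2x^4-x^2+2>0$.

Put $s_d=r_d^2/2$, $G(s)=r_d-\int_{s_d}^sf$ and $g(r)=G(r^2/2)$. Then $g'=-rf$, so $g$ is increasing, strictly convex and superlinear. It is tangent to the diagonal at $r_d$, so $g(r)\ge r$, with equality only there.

Both proposed laws have the form $u=mf(s)$:
$$\text{Law I:}\qquad m=1,\qquad W=G(s)-p,\qquad \mathcal D=\mathbb R^2; \tag{5}$$
$$\text{Law II:}\qquad m=\frac{p-r_s}{G(s)-r_s},\qquad W=-\ln m,\qquad \mathcal D=\{p>r_s\}. \tag{6}$$
In both cases $0<m\le1$. Law I uses only the range. Its $W$ is, up to sign and a constant, the classical conserved angular momentum of a charge in a rotationally symmetric magnetic field. Law II is computed from $r$ and $|\dot r|$, since $p=r\sqrt{1-\dot r^2}$ on $\mathcal D$. Its $W$ is a logarithmic BLF.

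**Lemma 2.** *For either law:*

*(a) The sublevel sets of $W$ are compact subsets of $\mathcal D$. The field $X$ is a positive multiple of $(\partial_pW,-\partial_aW)$ and vanishes only at $e$. On each sublevel set, $W\asymp|z-e|^2\asymp|X|^2$.*

*(b) Let the command $m_j(f(s_j)+w)$ be held from time $t_j$, where $w\in\mathbb R$. Put $\Delta=s(t)-s_j$ and $D=\int_{s_j}^{s(t)}(f(\sigma)-f(s_j))\,d\sigma\ge0$. While $z(t)\in\mathcal D$,*
$$W_j-W(z(t))=\beta(t)\,(D-w\Delta),\qquad \beta(t)>0. \tag{7}$$
*On each sublevel set, $\beta\asymp1$ and $D\asymp\Delta^2$.*

*Proof.* (a) For Law I, $W\ge g(r)-r\to\infty$. For Law II, $W\le c$ gives
$$0<g(r_s)-r_s\le g(r)-r_s\le \exp(c)(p-r_s)\le \exp(c)(r-r_s).$$
This bounds $r$ and keeps $p$ away from $r_s$.

Differentiation gives the formula for $X$, with multiplier $1$ for Law I and $p-r_s$ for Law II. A zero of $X$ has $a=0$, $p=r$ and $mg'(r)=1$. For Law I this forces $r=r_d$. For Law II it reads $g'(r)(r-r_s)-g(r)+r_s=0$. The left side vanishes at $r_d$ and has derivative $g''(r)(r-r_s)>0$, so again $r=r_d$.

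Finally, $G-p=(g(r)-r)+(r-p)$ is positive away from $e$, where it vanishes with Hessian $\operatorname{diag}(1/r_d,\ g''(r_d))$. For Law II, $W=\ln(1+(G-p)/(p-r_s))$. Thus $e$ is a nondegenerate minimum in both cases, which gives the estimates.

(b) By Lemma 1,
$$p(t)-p_j=-m_j(f(s_j)+w)\Delta=m_j\,[\,G(s(t))-G(s_j)+D-w\Delta\,].$$
For Law I this is (7) with $\beta=1$. For Law II it becomes
$$\exp\big(W_j-W(z(t))\big)-1=\frac{D-w\Delta}{G(s(t))-r_s}.$$
This gives (7), because $(\exp(x)-1)/x$ extends to a positive continuous function on $\mathbb R$. The estimate for $D$ follows from $f'>0$. ∎

**Theorem 1.** *Let Assumption 1 hold, apply Law I or Law II through (2), and let $z_0\in\mathcal D$.*

*(a) For every schedule, $z(t)$ stays in $\mathcal D$, $|\Omega|\le2/r_d$, and $W(z(t))\le W_j$ for all $t\ge t_j$. In particular, the law is jam-stable.*

*(b) Under periodic sampling with any period $0<T<\pi r_d$, $z(t)\to e$.*

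*(c) Law II protects every state with $p>r_s$. Law I protects every state with $W\le g(r_s)-r_s$.*

*Proof.* (a) By (7) with $w=0$, we have $W(z(t))\le W_j$ during a hold, as long as $z(t)\in\mathcal D$. The set $\{W\le W_j\}$ is a compact subset of $\mathcal D$, so the state cannot leave $\mathcal D$. The claims follow by induction and Lemma 2(a).

(b) Consider a sampled orbit in the limit set. By (F1), $W$ is constant on it. By (7), so is $s$, and hence so are $p$ and the command. The orbit therefore lies on one held circle, occupies at most two points, and advances at each step by the angle $T/\rho\in(0,2\pi)$.

If $b>0$, this angle must be $\pi$, and then $p=\rho$. It follows that $r\ge\rho\ge-1/f(s)$. Hence $g'(r)\ge1$, so $r\ge r_d$ and $\rho\ge-1/f(s)\ge r_d$. This gives $T=\pi\rho\ge\pi r_d$, a contradiction. Thus $b=0$, so $X=0$ and the limit set is $\{e\}$. Part (a) covers the times between samples.

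(c) By (a) and (b), $\mathcal S(z_0)$ is a compact subset of $\mathcal D$ containing $e$. For Law II, $r\ge p>r_s$ on it. For Law I, $g(r)-r\le W\le g(r_s)-r_s$ on it. This forces $r\ge r_s$, since $g(r)-r$ is strictly decreasing on $[0,r_d]$. ∎

**Remark 1.** Under continuous measurement both laws conserve $W$, and every orbit other than $e$ is a closed curve by Lemma 2(a). All the damping is the term $D$, which the hold creates. This is why Law I needs none of the filters or differentiators of [1], [4]–[6].

## IV. Selection of the Sampling Times and Stability Analysis

### A. Selection of the Period

**Theorem 2.** *For either law and any period $0<T<\pi r_d$, the state $e$ is locally exponentially stable. For the choice (4) and $T=2\pi r_d/3$, we have $|z_{j+2}-e|\le C|z_j-e|^2$ near $e$.*

*Proof.* Put $x=p-r_d$, $\alpha=T/r_d\in(0,\pi)$ and $\lambda=r_d^3f'(s_d)$. Then $0<\lambda<1$, because $g''(r_d)=(1-\lambda)/r_d$. Since $m=1+O(|z-e|^2)$, both laws give $\rho=r_d+\lambda x$ to first order. By (3), the linearized sampling map is
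$$x^+=\lambda x+(1-\lambda)x\cos\alpha-a\sin\alpha,\qquad a^+=(1-\lambda)x\sin\alpha+a\cos\alpha .$$
Its trace is $\lambda+(2-\lambda)\cos\alpha$ and its determinant is $1-\lambda(1-\cos\alpha)\in(-1,1)$. Its characteristic polynomial equals $2(1-\lambda)(1-\cos\alpha)>0$ at $1$, and $2(1+\cos\alpha)>0$ at $-1$. Both eigenvalues therefore lie in the open unit disc.

For (4), $\lambda=2/3$. If also $\alpha=2\pi/3$, the trace and determinant vanish, so the linearization has square zero. The sampling map is $C^2$, which gives the quadratic bound. ∎

### B. Stability Analysis Under Irregular Schedules

Fix $T^*<\pi r_d/2$, and call an index $j$ *good* if $T_j,T_{j+1}\le T^*$. The other gaps are unrestricted.

**Theorem 3.** *Consider either law.*

*(a) For each sublevel set of $W$ there is $c>0$ such that, for all initial states in that set and all schedules,*
$$W_n\le W_0\exp\Big(-c\sum_{j\le n-2,\ j\text{ good}}T_j^2T_{j+1}^2\Big). \tag{8}$$
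*In particular, $z(t)\to e$ if the sum diverges.*

*(b) Conversely, let $\sigma_n,\tau_n\in(0,T^*]$ satisfy $\sum\sigma_n^2\tau_n^2<\infty$, and let $z_0\in\mathcal D\setminus\{e\}$. There is a schedule that contains all but finitely many $(\sigma_n,\tau_n)$ as disjoint pairs of consecutive gaps, and under which $z(t)\not\to e$.*

Both parts follow from one two-sided estimate.

**Lemma 3.** *Let $T_j=\sigma\le T^*$ and $T_{j+1}=\tau\le T^*$, and let $\rho,b,\chi$ describe the held circle of $z_j$. On each sublevel set,*
$$W_j-W_{j+2}\asymp W_j\Big[\sigma^2\sin^2\Big(\chi+\frac{\sigma}{2\rho}\Big)+\tau^2\sin^2\Big(\chi+\frac{2\sigma+\tau}{2\rho}\Big)\Big]. \tag{9}$$

*Proof.* Let $\Delta_1,\Delta_2$ be the increments of $s$ over the two gaps. Let $\tilde\Delta_2$ be what the second increment would be if the command were not updated at $t_{j+1}$.

The law is a $C^1$ function of $(s,p)$, and $|p_{j+1}-p_j|=|u_j\Delta_1|$. So the update changes the command by $O(|\Delta_1|)$, and $|\Delta_2-\tilde\Delta_2|\le C|\Delta_1|$. By (7),
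$$W_j-W_{j+2}\asymp\Delta_1^2+\Delta_2^2\asymp\Delta_1^2+\tilde\Delta_2^2 .$$
By (3),
$$\Delta_1=-2\rho b\sin\frac{\sigma}{2\rho}\,\sin\Big(\chi+\frac{\sigma}{2\rho}\Big),\qquad \tilde\Delta_2=-2\rho b\sin\frac{\tau}{2\rho}\,\sin\Big(\chi+\frac{2\sigma+\tau}{2\rho}\Big).$$
Here $\rho\asymp1$ and $b^2=\rho^2|X(z_j)|^2\asymp W_j$. Since $\rho\ge r_d/2$, both $\sigma/(2\rho)$ and $\tau/(2\rho)$ are below $\pi/2$. This proves (9). ∎

*Proof of Theorem 3.* The two angles in (9) differ by $(\sigma+\tau)/(2\rho)\le2T^*/r_d<\pi$. The sine of their difference is therefore $\asymp\sigma+\tau$. Note also that $\min(\sigma,\tau)(\sigma+\tau)\asymp\sigma\tau$.

(a) Since $|\sin x|+|\sin y|\ge|\sin(x-y)|$, the bracket in (9) is at least $c\sigma^2\tau^2$. Thus $W_{j+2}\le W_j\exp(-cT_j^2T_{j+1}^2)$ for good $j$. The sequence $W_j$ is nonincreasing, so these estimates can be multiplied over the good indices of one parity. One parity carries at least half of the sum, which proves (8).

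(b) By (3), $X$ has direction $(\cos\chi,-\sin\chi)$. By (F3), one circuit of a closed orbit of $X$ changes $\chi$ by $\pm2\pi$, while $\rho$ returns to its initial value. Each such orbit therefore contains a state at which the term in (9) belonging to the longer gap vanishes. From that state, the pair $(\sigma_n,\tau_n)$ multiplies $W$ by at least $1-C\sigma_n^2\tau_n^2$.

At stage $n$, the jammer first allows very fast sampling for at least one time unit, until the robot is close to such a state on its current orbit. It then applies the pair. By (F2) and continuity, the stage can be made to multiply $W$ by at least $1-2C\sigma_n^2\tau_n^2$. Begin at an index beyond which all these factors exceed $1/2$. Their product is positive, so $\inf_jW_j>0$. ∎

For example, let the sensor run on a clock of period at most $T^*$. The target may delete any ticks it likes. The robot converges provided that three consecutive ticks survive infinitely often.

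## V. Robot Motion Under Other Feedback Laws

### A. Collision Under Range-Rate Damping

Let $0<r_a<r_d$, $0<\delta<1$ and $\kappa>0$. Define $\phi$ and $\eta$ by
$$\phi(r_d)=0,\qquad \phi'(r)=\frac1r\Big(\sqrt{\tfrac{r^2-r_a^2}{r_d^2-r_a^2}}-1\Big),\qquad \eta=1-\frac pr+\phi(r).$$
On $\mathcal D=\{r>r_a,\ \eta<\delta\}$, the controller of [2] is
$$u_B=-\frac{p}{r^2}-\phi'(r)+\frac{\kappa a}{r(\delta^2-\eta^2)}. \tag{10}$$
The next result concerns held commands, so it does not contradict the continuous-time guarantee of [2].

**Theorem 4.** *For all such $r_a,\delta,\kappa$, there is a disc $B$ centered at $e$ such that, from every $z_0\in B\setminus\{e\}$, some finite schedule drives the robot under (10) to $r=0$. Every sample of this schedule satisfies the barrier condition $\eta<\delta$.*

The underlying reason is that dependence on the sign of $\dot r$ gives the jammer two independent directions of motion.

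**Lemma 4.** *Let $u$ be continuous, and let $U\subset\{a<0\}$ be open and connected, with $U\cup RU\subset\mathcal D$. Suppose that $u(z)$ and $u(Rz)$ are nonzero and distinct for all $z\in U$. Then any state of $U\cup RU$ can be steered to any other with finitely many samples, all in $U\cup RU$.*

*Proof.* Label the pair $\{z,Rz\}$ by $\zeta=(s,p)$, and call its two commands $u_1(\zeta)$ and $u_2(\zeta)$. By Lemma 1, each member of the pair can be reached from the other. The jammer can thus select either command, and move to any label on the corresponding line.

Given $\zeta$ and $\zeta'=(s',p')$, move along the first line to $\zeta_x=(s+x,\ p-u_1(\zeta)x)$. The second line through $\zeta_x$ contains $\zeta'$ exactly when
$$[u_1(\zeta)-u_2(\zeta_x)]\,x+(p'-p)+u_2(\zeta_x)(s'-s)=0 .$$
Fix a label and a sufficiently small $x_0>0$. For all $\zeta,\zeta'$ close enough to that label, the left side has opposite signs at $x=\pm x_0$, and so has a zero between them. The classes of mutually reachable labels are therefore open. By connectedness there is only one. ∎

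*Proof of Theorem 4.* Choose $B\subset\mathcal D$ on which $u_B<0$. Let $U$ be the component of
$$\{z\in\mathcal D:\ a<0,\ u_B(z)<0,\ u_B(Rz)<0\}$$
that contains $B\cap\{a<0\}$. Since $\kappa>0$, Lemma 4 applies. A state of $B\setminus\{e\}$ with $a=0$ has $\dot a=r\phi'(r)\ne0$, so it enters $U\cup RU$ immediately.

By Lemma 1, a held circle passes through the origin exactly when $\Psi=p+u_Bs$ vanishes at the sample. It remains to find a zero of $\Psi$ in $U$.

Since $\Psi(e)=r_d/2$, there is $r_1>r_d$ with $(0,r_1)\in B$ and $\Psi(0,r_1)>0$. Keep $r=r_1$ and increase $\theta$ from $\pi/2$. Because $\delta<1$, $\eta$ reaches $\delta$ before $\theta$ reaches $\pi$, and $u_B\to-\infty$ there. Let $z^*$ be the first zero of $\Psi$ on this arc. Up to and including $z^*$, (10) gives $u_B(z)<0$ and
$$u_B(Rz)=-\Psi(z)/s-2\phi'(r_1)<0 .$$
Hence $z^*\in U$. The jammer steers the robot to $z^*$, allows one sample there, and allows no more. ∎

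**Remark 2.** The experiment in [2] obtains $\dot r$ from a difference quotient. The jammer can then replace each sample above by two consecutive clock ticks. Suppose the commands issued at the first ticks of these pairs are bounded. As the clock period tends to zero, the trajectory converges to that of Theorem 4, so it enters the safety circle for all sufficiently fast clocks.

### B. Restrictions on All Continuous Laws

**Theorem 5.** *Let $u$ be any continuous law, possibly depending on the full state.*

*(a) Every protected state lies in $\{p>r_s\}\cup\{(0,r_s)\}$. Thus Law II is optimal up to one point. For Law I, the protected set is exactly $\{W\le g(r_s)-r_s\}$.*

*(b) If $u$ is jam-stable, every neighborhood of $e$ contains a periodic, possibly constant, solution of $\dot z=X(z)$ that avoids $e$. So $e$ is not asymptotically stable under continuous measurement.*

*(c) If $u$ is jam-stable and real-analytic near $e$, then $u\circ R=u$ near $e$. If $u$ is jam-stable and depends only on the range, it is nondecreasing near $r_d$.*

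The proof rests on the fact that the concave barriers of Section III are the only ones available.

**Lemma 5.** *Let $u$ be continuous. Let $S\subset\mathcal D\cap\{p>0\}$ be compact, connected and not a point, and let it contain the held trajectory of each of its points. Let $[s_-,s_+]$ be the set of values of $s$ on $S$, and let $\Gamma(s)$ be the least value of $p$ on $S$ for the given $s$. Then $s_-<s_+$, $\Gamma$ is concave and $C^1$, and $\Gamma(s_\pm)=\sqrt{2s_\pm}$. Moreover,*
$$u=-\Gamma'(s)\quad\text{on the curve }\mathcal L=\{z:\ p=\Gamma(s)\}. \tag{11}$$

*Proof.* A zero command gives an unbounded trajectory, so $u\ne0$ on $S$. Each held circle lies in $\{p>0\}$, so $\rho>b\ge0$. Its extreme ranges occur only where $p=r$. This gives the endpoint values, and also $s_-<s_+$, since $S$ is not a point.

For $z\in S$, write the held circle as $p=\ell_z(s)$, with $\ell_z$ affine. Then
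$$\ell_z(r^2/2)-r=\frac{(r-\rho)^2-b^2}{2\rho}.$$
For ranges in $[\rho-b,\rho+b]$ we have $\ell_z\ge\Gamma$, because the circle lies in $S$. For the other ranges of $S$ we have $\ell_z>r\ge\Gamma$. Hence $\Gamma=\min_{z\in S}\ell_z$, which is concave and Lipschitz.

The two points $z_\pm(s)=(\pm\sqrt{2s-\Gamma(s)^2},\ \Gamma(s))$ belong to $S$, because $RS=S$. Their lines support $\Gamma$ at $s$. Thus both continuous functions $-u(z_\pm(s))$ equal $\Gamma'$ almost everywhere. So $\Gamma$ is $C^1$ and (11) holds. ∎

*Proof of Theorem 5.* A sample may be taken at any visited state. By continuity of $u$, the closure of a reachable set therefore contains the held trajectory of each of its points, provided it lies in $\mathcal D$.

(a) Let $z_0$ be protected, and put $S=\mathcal S(z_0)$. This set is compact and connected, and it contains $e$. Since $u\ne0$ on $S$, we have $u<0$ on $S$. The continuous function $\rho-b$ satisfies $|\rho-b|\ge r_s$ on $S$ by Lemma 1, and equals $r_d$ at $e$. Therefore $p\ge\rho-b\ge r_s$ on $S$, with $p=r_s$ only at $(0,r_s)$.

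For Law I and $z_0\ne e$, (11) gives $\Gamma=G-c$ for a constant $c\ge W(z_0)$. The least range $r_-$ on $S$ lies in $[r_s,r_d]$. Hence $c=g(r_-)-r_-\le g(r_s)-r_s$. Theorem 1(c) gives the converse.

(b) Apply Lemma 5 to the closure $S$ of the set reachable from a small disc about $e$. By jam-stability, $S$ can be placed in any neighborhood of $e$. Since $e$ is interior to $S$, we have $\Gamma(s_d)<r_d$, so $e\notin\mathcal L$.

Put $H=\Gamma(s)-p$. By (11), $X=(\partial_pH,-\partial_aH)$ on $\mathcal L$. Either $X$ has a zero on $\mathcal L$, or $\mathcal L$ is a regular closed curve along which $X$ is tangent and nonzero. In the second case it carries a periodic solution.

(c) The curve $\mathcal L$ bounds the compact set $\{s_-\le s\le s_+,\ p\ge\Gamma(s)\}$, which has $e$ in its interior. So every ray from $e$ meets $\mathcal L$, where $u-u\circ R$ vanishes by (11). These curves can be taken arbitrarily close to $e$. The zeros therefore accumulate at $e$ on every ray, and analyticity gives the first claim. The second follows from (11) and the concavity of $\Gamma$. ∎

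### C. A Discontinuous Law With a Uniform Rate

By Theorem 5(b) and (F2), no locally Lipschitz jam-stable law satisfies one exponential estimate for all sufficiently short periods. We now remove this limitation by retaining only a discrete family of barriers, and using the sign of the range rate between them.

Fix Law I or Law II, a level $c_0>0$ and a ratio $\nu\in(0,1)$. For $0<W\le c_0$, let $L$ be the smallest number of the form $\nu^nc_0$ that is at least $W$. Put $L(e)=0$ and $d=L-W$. With $\operatorname{sgn}0=1$, define
$$u^\sharp=m\big(f(s)+\gamma\operatorname{sgn}(a)\sqrt d\,\big) \tag{12}$$
on $\{W\le c_0\}$, and keep the original law elsewhere.

**Theorem 6.** *There are $\gamma,T^\sharp,\tau^\sharp>0$ such that, under (12) and from every state with $W_0\le c_0$:*

*(a) For every schedule, $W(z(t))\le L_j$ for all $t\ge t_j$. Hence $W(z(t))\le W_0/\nu$, the law is jam-stable, and in the case of Law II, $r(t)>r_s$ at all times.*

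*(b) If $t_j-t_i\ge\tau^\sharp$ and all gaps between $t_i$ and $t_j$ are at most $T^\sharp$, then $L_j\le\nu L_i$. In particular, one exponential estimate holds for all infinite schedules with gaps at most $T^\sharp$.*

*Proof.* (a) On $\{W\le2c_0\}$, Lemma 2 gives $\beta_0\le\beta\le\beta_1$ and $D\ge\mu\Delta^2$, with positive constants. Take $\gamma^2\le4\mu/\beta_1$, and put $y=-\operatorname{sgn}(a_j)\Delta$. During a hold, (7) gives
$$L_j-W(z(t))=d_j+\beta\gamma\sqrt{d_j}\,y+\beta D\ \ge\ \big(\sqrt{d_j}+\beta\gamma y/2\big)^2\ \ge0 . \tag{13}$$
So the state cannot reach the level $2c_0$, and induction proves (a).

(b) The case $L_i=0$ is trivial. Suppose that $L=\varepsilon^2>0$ at all samples from $t_i$ to $t_j$. We bound $t_j-t_i$, with constants independent of $\varepsilon$ and of all sufficiently small $\gamma$ and $T^\sharp$.

*Step 1: the range keeps changing.* At these samples $\nu\varepsilon^2<W\le\varepsilon^2$, so $|X|\asymp\varepsilon$. The speed $|\dot z|$ is constant during a hold, and is thus at most $C\varepsilon$. Throughout $[t_i,t_j]$ it follows that
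$$|X(z(t))|\ge c\varepsilon,\qquad |\dot z-X(z(t))|\le C(\gamma+T^\sharp)\varepsilon .$$
The second component of $X$ is $mf(s)a$. Hence there is $c_1>0$ such that the first component has modulus at least $2c_1\varepsilon$ whenever $|a|\le c_1\varepsilon$.

For small $\gamma$ and $T^\sharp$, $\dot a$ therefore keeps one sign and has modulus at least $c_1\varepsilon$ during each stay in this strip. Each stay lasts at most $2$ time units. Since $|\dot a|\le C\varepsilon$, we obtain $\int|a|\,dt\ge c_2\varepsilon$ on every subinterval of length $3$.

*Step 2: $\sqrt d$ grows.* Over the $l$-th gap, $y_l=\operatorname{sgn}(a_l)\int a\,dt$. If $a$ has no zero on the closed gap, this equals $\int|a|\,dt$. Otherwise $|a|\le CT^\sharp\varepsilon$ throughout the gap. In both cases (13) yields
$$\sqrt{d_{l+1}}-\sqrt{d_l}\ \ge\ \frac\gamma2\Big(\beta_0\int_{t_l}^{t_{l+1}}|a|\,dt-CT^\sharp\varepsilon T_l\Big).$$
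Sum over $i\le l<j$ and use $0\le d\le\varepsilon^2$. If $t_j-t_i\ge3$, Step 1 gives
$$1\ \ge\ \frac\gamma2\Big(\frac{\beta_0c_2}{6}-CT^\sharp\Big)(t_j-t_i).$$
For small $T^\sharp$ this bounds $t_j-t_i$. Take $\tau^\sharp$ larger than both this bound and $3$. ∎

## VI. Numerical Illustration

We evaluate the formulas for the data of [2]: $V=0.6$ m/s, $r_d=1$ m, $r_s=0.4$ m, $r(0)=\sqrt{1.64}$ m and $\theta(0)=38^\circ$. No experiment was performed. The choice (4) gives
$$g(r)=1+\frac{r^2-1}{4}+\frac38\ln\frac{2r^2+1}{3},$$
and the turn rate never exceeds $1.2$ rad/s.

Initially $p\approx0.788$ and $g\approx1.293$. For Law I, $W\approx0.505$ exceeds $g(r_s)-r_s\approx0.082$, so this state is not protected. Law II protects it, with $m_0\approx0.435$. Theorem 1(a) gives $r-r_s\ge m_0(g(r)-r_s)$, and hence $0.45\text{ m}<r(t)<7.9\text{ m}$ under every schedule. Every sampling period below $5.23$ s gives convergence, and the superexponential period of Theorem 2 is about $3.49$ s.

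## VII. Conclusion and Further Remarks

A target that controls the measurement times can turn range-rate damping into a means of steering the robot. Near the orbit, the only barriers that a continuous static law can maintain against it are concave graphs in the $(s,p)$-plane. Laws built on such barriers remain safe through outages of any length and draw their damping from the hold. Law II does so on the largest set available to a continuous static law, up to one point.

The results have two main limitations. First, the guarantees assume a stationary target and exact, undelayed measurements. By (7), a command error of size $\varepsilon$ in Law I or II raises $W$ by at most $O(\varepsilon^2)$ per sample on a fixed sublevel set, but these increments may accumulate. Second, the negative results concern static laws with held commands. They do not cover controllers with filters, timeouts or dead reckoning, such as the dynamic law of [5]. How little memory suffices when the target both times and corrupts the measurements remains open.
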